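# The local complexity value of a barrier function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical iteration bound of the short-step interior-point method is governed by the product $\kappa\sqrt\nu$ of two separate suprema over the feasible set. We ask whether these two parameters must be large at the same point, and study the local complexity value $\Gamma=\sup_x\kappa(x)\sqrt{\nu(x)}$ of an arbitrary barrier. This number is enough to control how fast the barrier parameter may be decreased. On every bounded convex set of dimension at least two its infimum is exactly $1/\sqrt2$, and the best constant in a related inequality proposed by Glineur is exactly $9/16$. On polytopes, a small value forces a slow central path. If a linear problem on an $n$-dimensional polytope has a unique solution and the objective gap along the central path is $O(\mu^\alpha)$, with $0<\alpha\le1$, then $\Gamma^2\ge\alpha n$. This is sharp up to an additive $\frac34(1-\alpha)$, and for $\alpha=1$ it is a pointwise form of the lower bound of Nesterov and Nemirovski. Under the same assumptions we bound the largest update of $\mu$ for which a Newton step from the central path stays feasible on all affine sections. That bound is attained on the orthant.

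**Keywords.** convex optimization, interior-point methods, self-concordant barriers, complexity value, lower bounds.

## 1 Introduction

### 1.1 Barriers and central paths

Let $D\ne\mathbb R^n$ be a nonempty open convex set. A *barrier* for $D$ is a $C^3$ function $F:D\to\mathbb R$ with positive definite Hessian that tends to $+\infty$ at every boundary point. To solve
$$c^*=\inf_{x\in D}c^Tx ,$$
which we assume finite, an interior-point method follows the minimizers $x(\mu)$ of $c^Tx/\mu+F(x)$ as $\mu$ decreases to zero. We write $g(\mu)=c^Tx(\mu)-c^*$. We say that the central path has *order* $\alpha\in(0,1]$ if it exists for small $\mu$ and $g(\mu)=O(\mu^\alpha)$.

We use the intrinsic norm $\|h\|_x=\nabla^2F(x)[h,h]^{1/2}$ and its dual $\|\cdot\|_x^*$. The first three derivatives of $F$ at $x$ along $h$ are abbreviated to $F',F'',F'''$. Put
$$\kappa(x)=\max_{h\ne0}\frac{F'''}{2(F'')^{3/2}},\qquad \nu(x)=\max_{h\neq0}\frac{(F')^2}{F''}=\big(\|\nabla F(x)\|_x^*\big)^2 .$$
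The barrier is $(\kappa,\nu)$-*self-concordant* if $\kappa(x)\le\kappa$ and $\nu(x)\le\nu$ on $D$. In that case $g(\mu)\le\nu\mu$, and the short-step method halves $\mu$ in $O(\kappa\sqrt\nu)$ iterations [12]. Glineur [6] calls $\kappa\sqrt\nu$ the *complexity value*.

Every bounded $D$ has a $(1,n)$-self-concordant barrier [3, 10]. On the other hand, $\kappa^2\nu\ge n$ on a polytope with a simple vertex [12, Proposition 2.3.6]. Lower bounds are also known for homogeneous cones [7], general cones [8, 14] and power cones [15]. All of them concern global parameters.

### 1.2 One inequality or two

Since only the product of the parameters enters the iteration bound, Glineur suggested at the end of [6] replacing the two self-concordancy conditions by
$$F'''F'\le 2C\,(F'')^2\quad\text{for all }x\in D,\ h\in\mathbb R^n. \tag{1.1}$$
He left its study open, noting a link with self-regular functions [13].

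We approach this suggestion through a more basic question: *must the two parameters be large at the same point?* The relevant quantity is the *local complexity value*
$$\Gamma(F)=\sup_{x\in D}\kappa(x)\sqrt{\nu(x)} ,$$
which can be finite for barriers that are not self-concordant.

Other departures from self-concordancy have been studied. Inequalities of type (1.1) are imposed on univariate kernel functions in [1]. Inverse barriers are analysed in [5] and multiplicative barriers in [9]. Nesterov's set-limited functions [11] relax the bound on $\nu(x)$ and keep the global bound on $\kappa(x)$. We know of no earlier study of $\Gamma$, or of the best constant in (1.1) for a given set.

### 1.3 Aim and outline

Section 2 shows that $\Gamma$ is equivalent to the two-sided form of (1.1), and that it can replace $\kappa\sqrt\nu$ in the choice of the short step. The one-sided form cannot.

Section 3 shows that the answer to our question is negative in general. Bounded sets defined by one smooth, strongly convex inequality have self-concordant barriers with $\Gamma\le1$. Among all barriers, the optimal constants are the same for every bounded set of dimension at least two.

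Section 4 contains the main results. At a corner of the feasible set the answer becomes positive, to an extent determined by the order of the central path. Section 5 gives some final comments.

## 2 Local self-concordancy

### 2.1 Three constants

**Definition 2.1** *For a barrier $F$, we denote by $C(F)$ the smallest constant in* (1.1)*, and by $C^\pm(F)$ the smallest constant in* (1.1) *with $|F'''F'|$ on the left. Both may be infinite.*

Like $\Gamma(F)$, these numbers are unchanged by positive scaling of $F$, and they do not increase when $F$ is restricted to an affine section of $D$.

**Theorem 2.1** *Every barrier satisfies $C(F)\le C^\pm(F)\le\Gamma(F)\le4C^\pm(F)$.*

*Proof.* Only the last inequality needs an argument, and only for $n\ge2$. Fix $x$ with $\nu(x)>0$. Let $e$ be the vector with $\|e\|_x=1$ and $\nabla F(x)[e]=\sqrt{\nu(x)}$. Every intrinsic unit vector has the form $h=e\sin\vartheta+\tau\cos\vartheta$, where $|\vartheta|\le\pi/2$ and $\tau$ is an intrinsic unit vector orthogonal to $e$. For fixed $\tau$,
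$$P(\vartheta)=F'''F'=\sqrt{\nu(x)}\,\sin\vartheta\ \nabla^3F(x)[h,h,h]$$
is a trigonometric polynomial of degree at most four. It vanishes at $0$ and is bounded by $M=2C^\pm(F)$.

The Bernstein–Szegő inequality $(P')^2+16P^2\le16M^2$ [2, Section 5.1] gives $|P(\vartheta)|\le M\sin4|\vartheta|\le4M|\sin\vartheta|$ for $|\vartheta|\le\pi/8$. For the remaining angles we have $4|\sin\vartheta|\ge1$, so the same bound holds. Dividing by $|\sin\vartheta|$ yields $2\kappa(x)\sqrt{\nu(x)}\le4M$. □

### 2.2 Following the central path

Let $n_\mu(x)=-\nabla^2F(x)^{-1}(c/\mu+\nabla F(x))$ and $n(x)=-\nabla^2F(x)^{-1}\nabla F(x)$. The short-step method with parameter $\theta\in(0,1)$ is
$$\mu_{j+1}=(1-\theta)\mu_j,\qquad x_{j+1}=x_j+n_{\mu_{j+1}}(x_j).$$
We adapt its classical analysis, as presented in [6], by measuring proximity relative to the size of the gradient. Suppose that $\gamma=\max\{1,\Gamma(F)\}$ is finite. For $\nu(x)>0$ define
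$$\rho(x,\mu)=\gamma\,\|n_\mu(x)\|_x/\sqrt{\nu(x)} .$$

**Lemma 2.1** *Let $\nu(x)>0$ and $r=\gamma\|h\|_x/\sqrt{\nu(x)}<\frac13$. For $0\le t\le1$, put $x_t=x+th$ and $E_t=(1-3rt)^{-1/3}$. Then $x_t\in D$ and*
$$E_t^{-2}\nabla^2F(x)\preceq\nabla^2F(x_t)\preceq E_t^2\nabla^2F(x),\qquad E_t^{-2}\le\sqrt{\nu(x_t)/\nu(x)}\le E_t^2 .$$

*Proof.* Assume $h\neq0$, and let $[0,t^*)$ be the maximal interval on which $x_t\in D$ and $\nu(x_t)>0$. Put $r_t=\gamma\|h\|_{x_t}/\sqrt{\nu(x_t)}$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal [12, Appendix 1]. Hence, for every $u$,
$$\Big|\frac d{dt}\|u\|_{x_t}^2\Big|\le2\kappa(x_t)\|h\|_{x_t}\|u\|^2_{x_t}\le2r_t\|u\|_{x_t}^2 .$$
Since $\gamma\ge1$, we also have
$$\Big|\frac d{dt}\nu(x_t)\Big|=\big|2\nabla F(x_t)[h]-\nabla^3F(x_t)[h,n(x_t),n(x_t)]\big|\le4r_t\,\nu(x_t).$$
It follows that $dr_t/dt\le3r_t^2$. So for $t\le 1$ in this interval, $r_t\le r/(1-3rt)$ and $\exp\int_0^tr_s\,ds\le E_t$. Integrating the two displayed inequalities gives the announced bounds.

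If $t^*\le1$, these bounds keep $\nu(x_t)$ away from zero. They also keep $\nabla F(x_t)[h]$, and hence $F(x_t)$, bounded. This contradicts the maximality of $t^*$. □

**Theorem 2.2** *Let $\gamma=\max\{1,\Gamma(F)\}<\infty$, $\theta=1/(2+13\gamma)$ and $\rho(x_0,\mu_0)\le\frac1{16}$. Then all iterates of the short-step method lie in $D$, the points $x(\mu_j)$ exist, and $c^Tx_j-c^*\le\frac43g(\mu_j)$. In particular, if $g(\mu)\le M\mu^\alpha$ for $\mu\le\mu_0$, accuracy $\epsilon$ is reached as soon as*
$$j\ge\frac{2+13\gamma}{\alpha}\,\log\frac{4M\mu_0^\alpha}{3\epsilon}.$$

*Proof.* For $\mu^+=(1-\theta)\mu$ we have $(1-\theta)n_{\mu^+}(x)=n_\mu(x)-\theta n(x)$, so that
$$\rho(x,\mu^+)\le\frac{\rho(x,\mu)+\gamma\theta}{1-\theta}. \tag{2.1}$$
Next let $h=n_\mu(x)$ and $r=\rho(x,\mu)<\frac13$. By Lemma 2.1, the vector
$$c/\mu+\nabla F(x+h)=\int_0^1\big(\nabla^2F(x+th)-\nabla^2F(x)\big)h\,dt$$
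has dual norm at $x$ at most $\|h\|_x\int_0^1(E_t^2-1)\,dt\le\|h\|_x\,r/(1-3r)$. Here we used $E_t^2-1\le2rt/(1-3r)$. Moving the norm and $\sqrt\nu$ from $x$ to $x+h$ costs a factor $E_1^3$. Therefore
$$\rho(x+h,\mu)\le\Big(\frac r{1-3r}\Big)^2. \tag{2.2}$$
With our choice of $\theta$, (2.1) takes the bound $\frac1{16}$ to at most $\frac17$, and (2.2) takes $\frac17$ back to $\frac1{16}$. Thus $\rho(x_j,\mu_j)\le\frac1{16}$ for all $j$.

To bound the objective, fix $\mu=\mu_j$ and consider the Newton iterates $y_0=x_j,y_1,\dots$ for this $\mu$. By (2.2), their proximities satisfy $\rho_i\le10^{-i}/16$. Lemma 2.1 then keeps $\nabla^2F(y_i)$ and $\nu(y_i)$ within constant factors of their initial values. Hence the steps are summable and $\nabla F(y_i)\to-c/\mu$. Since $F(y_i)\le F(y_0)+\nabla F(y_i)[y_i-y_0]$ is bounded above, the limit lies in $D$ and equals $x(\mu)$.

The ellipsoid of Lemma 2.1 lies in $D$, so $c^Ty_i-c^*\ge\|c\|^*_{y_i}\sqrt{\nu(y_i)}/(3\gamma)$. This gives
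$$c^Ty_{i+1}-c^*\ge(1-3\rho_i)(c^Ty_i-c^*).$$
As $\sum3\rho_i<\frac14$, we conclude that $g(\mu)\ge\frac34(c^Tx_j-c^*)$. □

**Note 2.1** *For a $(\kappa,\nu)$-self-concordant barrier the bound is $O(\gamma\log(\nu\mu_0/\epsilon))$, so the global parameters survive only inside the logarithm. The theorem also covers $1/x-\log x$ on $(0,\infty)$, given in [6, Note 3.3] as an example with $\nu=\infty$. For this function $\kappa(x)\sqrt{\nu(x)}=(x+1)(x+3)/(x+2)^2<1$.*

No absolute value is needed in the usual bound on $F'''$, because $F'''$ is odd in $h$. The product $F'''F'$ is even, and here the absolute value is essential.

**Theorem 2.3** *For every $\theta\in(0,1)$ there is a barrier on $(0,\infty)$ with $C(F)=1$ for which the short-step method with $c=1$, started on the central path, leaves the feasible set.*

*Proof.* Put $\beta=(1-\theta)^{-1/2}$ and choose $J$ with $\beta^{J+2}>3$. We construct a smooth positive function $N$ with $N'\le1$. On $(0,1]$, let it equal $x$ near $0$ and $N_J=\frac12$ near $x_J=1$.

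For $j=J-1,\dots,0$, put $x_j=x_{j+1}+(\beta^{j+2}-1)N_j$, where $N_j\in(0,N_{j+1})$ is so small that
$$\frac{x_j-x_{j+1}}{N_{j+1}}<\log\beta<\frac{x_j-x_{j+1}}{N_j}.$$
On $[x_{j+1},x_j]$ we can then let $N$ decrease from $N_{j+1}$ to $N_j$, constant near both ends, in such a way that $\int dx/N=\log\beta$. Beyond $x_0$ we keep $N$ constant.

Define $F$ by $F'(x)=-\exp\int_x^{x_0}dy/N(y)$. Then $F''=-F'/N>0$, the function $F$ is logarithmic near $0$, and $F'''F'/(F'')^2=1+N'$ has maximum $2$. Moreover $F'(x_j)=-\beta^j$, so $x_0=x(1)$. With $\mu_0=1$, the step from $x_j$ is $-(\beta^{j+2}-1)N_j$. The method therefore visits $x_1,\dots,x_J$ and then reaches a negative number. □

## 3 Barriers with a small local value

### 3.1 Reparametrization

We now compose a barrier with a convex function. The idea of exponentiating a logarithmic barrier or potential goes back at least to [9]. Subscripts indicate which barrier a local parameter refers to.

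**Lemma 3.1** *Let $G$ be a barrier with $\nu_G(x)\le\nu$. Let $\phi$ be a $C^3$ function with $\phi'>0$ and $\lambda=\phi''/\phi'\ge0$, and put $\tilde\nu=\nu/(1+\lambda\nu)$. Then $F=\phi\circ G$ is a barrier. With $\phi',\lambda,\lambda'$ evaluated at $G(x)$,*
$$\nu_F(x)\le\phi'\,\tilde\nu,\qquad \kappa_F(x)\sqrt{\phi'}\le\sqrt{\kappa_G(x)^2+\tfrac34\lambda}+\tfrac12|\lambda'|\,\tilde\nu^{3/2}.$$

*Proof.* Put $m=\sqrt\lambda\,G'$ and $w=\sqrt{G''}$. The chain rule gives
$$\frac{F'}{\phi'}=G',\qquad\frac{F''}{\phi'}=m^2+w^2,\qquad\frac{F'''}{\phi'}=G'''+\sqrt\lambda\,(m^3+3mw^2)+\lambda'(G')^3. \tag{3.1}$$
Since $\phi(s)\to\infty$ as $s\to\infty$, $F$ is a barrier. Scale $h$ so that $m^2+w^2=1$. Then $1\ge(\lambda+1/\nu)(G')^2$, that is, $(G')^2\le\tilde\nu$. This proves the first bound and controls the last term in (3.1).

Expanding the square shows that $\frac13(m^3+3mw^2)^2+w^6\le(m^2+w^2)^3=1$. By the Cauchy–Schwarz inequality,
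$$2\kappa_G(x)w^3+\sqrt\lambda\,|m^3+3mw^2|\le\sqrt{4\kappa_G(x)^2+3\lambda},$$
and the second bound follows. □

**Theorem 3.1** *Let $G$ be $(1,\nu)$-self-concordant, $\lambda>0$ and $\alpha=1/(1+\lambda\nu)$. Then $F=e^{\lambda G}$ satisfies*
$$\Gamma(F)^2\le\alpha\nu+\tfrac34(1-\alpha).$$
*If $c^*$ is attained on $\operatorname{cl}D$ and $x(\mu)$ exists for small $\mu$, the central path of $F$ has order $\alpha$.*

*Proof.* The first claim is Lemma 3.1, with $\tilde\nu=\alpha\nu$ and $\lambda\tilde\nu=1-\alpha$.

Let $x^*$ be optimal, let $x^\circ\in D$, and put $y=x^*+d(x^\circ-x^*)$ with $0<d\le1$. The function $e^{-G/\nu}$ is concave and positive, so $F(y)\le d^{-\lambda\nu}F(x^\circ)$. Comparing $x(\mu)$ with $y$ and using $F>0$, we obtain
$$g(\mu)\le d\,(c^Tx^\circ-c^*)+\mu\,d^{-\lambda\nu}F(x^\circ).$$
For $d=\mu^\alpha$, both terms are multiples of $\mu^\alpha$. □

On a smooth set we can let $\lambda$ decay near the boundary and keep order one.

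**Theorem 3.2** *Let $D=\{x\mid f(x)<0\}$ be nonempty and bounded, where $f\in C^3(\mathbb R^n)$ has positive definite Hessian. Then $D$ has a self-concordant barrier with $\Gamma(F)\le1$.*

*Proof.* Let $G=-\log(-f)$, $a=f'/(-f)$ and $b^2=f''/(-f)$. Then
$$G'=a,\qquad G''=a^2+b^2,\qquad G'''=2a^3+3ab^2+f'''/(-f).$$
We have $|2a^3+3ab^2|\le2(a^2+b^2)^{3/2}$. By compactness, $|f'''|\le2L(f'')^{3/2}$ on $D$ for some $L$. Hence $\nu_G(x)\le1$ and $\kappa_G(x)\le1+Le^{-G(x)/2}$.

As $G$ is bounded below, there is an $A>0$ with $\kappa_G(x)^2\le1+\frac A8e^{-G(x)/8}$ on $D$. Take $\phi'(s)=\exp(-8Ae^{-s/8})$, so that $\lambda=Ae^{-s/8}$ and $|\lambda'|=\lambda/8$. Lemma 3.1 shows that $\kappa_F$ and $\nu_F$ are bounded. Using $\sqrt{1-t}\le1-t/2$, it also gives
$$\kappa_F(x)\sqrt{\nu_F(x)}\le\sqrt{1-\frac{\lambda}{8(1+\lambda)}}+\frac\lambda{16(1+\lambda)^2}\le1.\qquad\square$$

**Note 3.1** *The local and global values thus differ by an unbounded factor, even for self-concordant barriers. Indeed, a bounded set with a $(\kappa,\nu)$-self-concordant barrier lies between two concentric homothetic ellipsoids of ratio $1+3\kappa^2\nu$ [12, Proposition 2.3.2]. If $D$ approximates a cube within a factor two, this forces $1+3\kappa^2\nu\ge\sqrt n/2$. Theorem 3.2 does not give a dimension-free total iteration bound, because the initial value $\mu_0$ may have to be very large.*

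### 3.2 Two universal constants

If nothing is required of the central path, the shape of the set plays no role.

**Theorem 3.3** *Let $D$ be bounded and $n\ge2$. Over all barriers for $D$,*
$$\inf_FC(F)=\inf_FC^\pm(F)=\frac9{16},\qquad\inf_F\Gamma(F)=\frac1{\sqrt2}.$$
*None of these infima is attained.*

*Proof.* Take $F=e^{\lambda G}$, where $G$ is $(1,n)$-self-concordant. On the circle $m^2+w^2=1$, the maximum of $m^4+3m^2w^2$ is $\frac98$ and that of $m^3+3mw^2$ is $\sqrt2$. By (3.1),
$$C^\pm(F)\le\tfrac9{16}+\lambda^{-1/2},\qquad\Gamma(F)\le\tfrac1{\sqrt2}+\lambda^{-1/2}.$$
Letting $\lambda\to\infty$ gives the upper bounds.

For the strict lower bounds, we restrict an arbitrary barrier $F$ to a plane section, and so assume $n=2$. Since $D$ is bounded, $\nabla F$ is a diffeomorphism from $D$ onto $\mathbb R^2$. Let $u=(\cos\vartheta,\sin\vartheta)$ and $u^\perp=du/d\vartheta$. Define $x=x(t,\vartheta)$ by $\nabla F(x)=tu$ for $t>0$. With $H=\nabla^2F(x)$, put
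$$P=u^TH^{-1}u,\qquad Q=\|u^\perp\|_x^{-2},\qquad e=H^{-1}u/\sqrt P,\qquad\tau=\sqrt Q\,u^\perp .$$
The vectors $e,\tau$ are intrinsically orthonormal, with $\nabla F(x)[e]=\sqrt{\nu(x)}$ and $\nabla F(x)[\tau]=0$. Moreover $t\,\partial_tx=\sqrt{\nu(x)}\,e$. Differentiating $P$ and $Q$ gives
$$A:=\sqrt{\nu(x)}\,\nabla^3F(x)[e,e,e]=-t\,\partial_t\log P,\qquad B:=\sqrt{\nu(x)}\,\nabla^3F(x)[e,\tau,\tau]=-t\,\partial_t\log Q .$$
We average the definitions of $C(F)$ and $\Gamma(F)$ over the two directions $me\pm w\tau$, where $m^2+w^2=1$. This yields
$$m^4A+3m^2w^2B\le2C(F),\qquad m^3A+3mw^2B\le2\Gamma(F).$$

Suppose that $C(F)\le\frac9{16}$. The choice $m^2=\frac34$ gives $A+B\le2$, so $t^2PQ$ is nondecreasing in $t$. Since $PQ=\det H^{-1}$, the area of $D$ is $\iint PQ\,t\,dt\,d\vartheta=\infty$, a contradiction.

Suppose now that $\Gamma(F)\le1/\sqrt2$. The choice $m=1/\sqrt2$ gives $A+3B\le4$, so $tP^{1/4}Q^{3/4}$ is nondecreasing in $t$. Hence
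$$I(T)=\int_1^T\!\!\int_0^{2\pi}P^{1/4}Q^{3/4}\,d\vartheta\,dt$$
is at least a positive multiple of $\log T$. Let $|x|\le L$ on $D$. We have $P=\partial_t(u^Tx)$, so $\int_1^\infty P\,dt\le2L$. We also have $tQ\le t\,(u^\perp)^TH^{-1}u^\perp=(u^\perp)^T\partial_\vartheta x$. Integration by parts gives $\int_0^{2\pi} tQ\,d\vartheta\le\int_0^{2\pi} u^Tx\,d\vartheta\le2\pi L$. Hölder's inequality now yields $I(T)\le(4\pi L)^{1/4}(2\pi L\log T)^{3/4}$, again a contradiction. □

## 4 Lower bounds at a corner

Theorem 3.1 lowers $\Gamma$ at the expense of the order. We now show that no barrier on a polytope can do substantially better.

### 4.1 Corners and safe updates

**Definition 4.1** *A point $v\in\partial D$ is a* corner of rank $k\ge1$ *if there are vectors $f_1,\dots,f_k$ with $v+f_j\in\operatorname{cl}D$, and linear forms $\ell_1,\dots,\ell_k$ nonnegative on $D-v$, such that $\ell_i(f_i)=1$ and $\ell_i(f_j)=0$ for $j<i$. The point $v$ is a* sharp minimum *if $c^T(x-v)\ge\beta|x-v|$ on $D$ for some $\beta>0$.*

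Every vertex of an $n$-dimensional polyhedron, simple or not, is a corner of rank $n$. To see this, take a complete chain of faces $\{v\}=P_0\subset\dots\subset P_n$. Choose $v+f_j$ in the relative interior of $P_j$, and let $\ell_i$ expose $P_{i-1}$. A vertex is a sharp minimum whenever it is the unique optimal solution.

**Definition 4.2** *A number $\theta\in(0,1)$ is* safe *for $F$ if, with $q=(1-\theta)/\theta$,*
$$x+\frac{\nabla F(x)[h]}{q\,\|h\|_x^2}\,h\in\operatorname{cl}D\quad\text{for all }x\in D,\ h\ne0. \tag{4.1}$$

This is a weak requirement on an update that is to be used with $F$ under arbitrary linear equality constraints. Suppose that $x$ is the central point, for some objective and some $\mu$, on an affine section of $D$. The Newton step for $(1-\theta)\mu$ is then $h/q$, for a vector $h$ with $\nabla F(x)[h]=\|h\|_x^2$. Conversely, every point in (4.1) arises in this way from a line section, with objective $-\nabla F(x)$. Thus $\theta$ is safe exactly when the first iteration from a central point is feasible for every section and every objective.

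**Lemma 4.1** *If $C(F)$ is finite, then $C(F)>\frac12$ and $\theta=1/(2C(F))$ is safe.*

*Proof.* Take $q>0$ with $q\ge2C(F)-1$, and let $\varphi(t)=F(x+th)$. In proving (4.1) we may assume $\varphi'(0)>0$. Put $N=\varphi'(0)/\varphi''(0)$. As observed in [6], (1.1) says that $(\varphi'/\varphi'')'\ge1-2C(F)$. Hence $(\log\varphi')'\le1/(N-qt)$ as long as $0\le t<N/q$ and $x+th\in D$. So $\varphi$ cannot blow up before $t=N/q$, which proves (4.1).

If $C(F)\le\frac12$, we could let $q\to0$. Every ray along which $F$ initially increases would then stay in $D$. This fails for a ray that starts close to the boundary on a segment leading to it. □

### 4.2 Logarithmic coordinates

The lemma and the two theorems that follow use one assumption.

**(A)** *The point $v$ is a corner of rank $k$ and a sharp minimum, and the central path of $F$ has order $\alpha\in(0,1]$.*

We translate $v$ to $0$ and let $K=\bigcup_{t>0}tD$, an open convex cone. Given $e_1,\dots,e_k\in K$ and $z\in\mathbb R^k$, put $X_i=\exp(-z_i)\,e_i$ and $X=\sum_iX_i$. When $X\in D$, define
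$$a_i=-\nabla F(X)[X_i],\qquad\sigma=\sum_ia_i,\qquad H_{ij}=\nabla^2F(X)[X_i,X_j].$$
Writing $\partial_i=\partial/\partial z_i$, we have
$$\partial_iF(X)=a_i,\qquad\partial_ja_i=H_{ij}-\delta_{ij}a_i. \tag{4.2}$$
We denote the all-ones vector by $\mathbf 1$.

**Lemma 4.2** *Assume* (A) *and fix $R\ge2$. There are $e_1,\dots,e_k\in K$ and constants $t_0,M$ with the following property. At every point $z=t\mathbf 1+\zeta$ with $t\ge t_0$ and $\zeta\in[-R,R]^k$, we have $X\in D$ and*
$$1-\frac1R\le\frac{\ell_i(X_i)}{\ell_i(X)}\le1,\qquad a_i>0,\qquad\sigma\le Me^{(1/\alpha-1)t}. \tag{4.3}$$

*Proof.* Fix $x^\circ\in D$ and put $e_j=s^jf_j+s^{k+1}x^\circ\in K$, with $s>0$. The numbers $s^{-i}\ell_i(e_j)$ are positive and tend to $\delta_{ij}$ as $s\to0$. Since $|z_i-z_j|\le2R$, the first property holds for small $s$, which we now fix.

The sets $tD$ are open and increase with $t$. So every compact $Q\subset K$ has a multiple $bQ\subset D$ with $b>0$. For $x\in D$ close enough to $0$, the set $x+bQ$ lies in a fixed compact subset of $D$. The barrier property then gives
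$$b\,\nabla F(x)[y]\le F(x+by)-F(x)<0\quad\text{for all }y\in Q. \tag{4.4}$$
Let $Q_0=X([-R,R]^k)$, a compact subset of $K$. As $X(z)\in e^{-t}Q_0$, we have $X\in D$ for large $t$. We apply (4.4) to the set $Q$ formed by $e_1,\dots,e_k$ and the closed $r$-neighbourhood of $\frac12Q_0$, where $r>0$ is small enough for $Q\subset K$. This gives $a_i>0$ for large $t$.

By (A), $|x(\mu)|\le M_1\mu^\alpha$ for small $\mu$. For large $t$, define $\mu$ by $M_1\mu^\alpha=re^{-t}$. Then $\frac12X-x(\mu)\in e^{-t}Q$. Using (4.4), and then monotonicity of the gradient, we get
$$\frac\sigma2\le-\nabla F(X)[X-x(\mu)]\le-\nabla F(x(\mu))[X-x(\mu)]\le\frac{c^TX}\mu=O\big(e^{(1/\alpha-1)t}\big).\qquad\square$$

If $\theta$ is safe, applying $\ell_i$ to (4.1) gives
$$-\nabla F(X)[h]\;\frac{\ell_i(h)}{\ell_i(X)}\le q\,\|h\|_X^2\quad\text{for all }h. \tag{4.5}$$

### 4.3 The largest safe update

Inequality (4.5) remains true when the Hessian is increased. We may therefore transfer it to a test function that touches $F$ from above, a standard device for elliptic inequalities [4]. No bound on $F'''$ is needed.

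**Theorem 4.1** *Assume* (A)*. If $\theta$ is safe for $F$ and $q=(1-\theta)/\theta$, then*
$$4q(q-\alpha)\ge\alpha(k-1). \tag{4.6}$$
*In particular, $C(F)\ge\frac12+\frac14\big(\alpha+\sqrt{\alpha^2+\alpha(k-1)}\big)$.*

*Proof.* Fix $p>1/\alpha-1$ and $R\ge2$, and use the coordinates of Lemma 4.2. On the half-cylinder of points $z=t\mathbf 1+\zeta$ with $t\ge t_0$, $\zeta\perp\mathbf 1$ and $|\zeta|\le R$, consider
$$\Phi(z)=F(X(z)),\qquad\Psi(z)=\eta\exp\big(p\,(t+2|\zeta|^2/R)\big),\qquad\eta>0 .$$
Since $\partial_t\Phi=\sigma$, (4.3) gives $\Phi=o(e^{pt})$. So $\Phi-\Psi$ attains its maximum.

This maximum is interior when $\eta$ is small. It is not attained at $t=t_0$, because $\Phi\to\infty$ as $t\to\infty$. Nor is it attained at $|\zeta|=R$. Indeed, moving from such a point to $(t+R)\mathbf 1$ strictly decreases $\Psi$, and it does not decrease $\Phi$, since all $a_i$ are positive.

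At the maximum, $\nabla\Phi=\nabla\Psi$ and $\nabla^2\Phi\preceq\nabla^2\Psi$. In particular $\sigma=p\Psi$. With $w=a/\sigma$, (4.2) turns the Hessian inequality into
$$\frac1\sigma(H_{ij})\preceq\operatorname{diag}(w)+p\,ww^T+\frac4RI .$$
Choose $i$ with $w_i\le1/k$. For a real number $y$, put $h=X_i+(y-w_i)X$. Then $-\nabla F(X)[h]=\sigma y$, and
$$\frac{\ell_i(h)}{\ell_i(X)}=1-w_i+y+O(1/R),\qquad\frac{\|h\|_X^2}\sigma\le w_i(1-w_i)+(1+p)y^2+O(1/R).$$
The implied constants depend only on $y$ and $k$.

We substitute this in (4.5) and let $R\to\infty$ along a sequence on which $w_i$ tends to some $\omega\in[0,1/k]$. We obtain
$$\big(q(1+p)-1\big)y^2-(1-\omega)y+q\,\omega(1-\omega)\ge0\quad\text{for all real }y.$$
The leading coefficient is therefore nonnegative. For $k\ge2$, the discriminant gives
$$1-\frac1k\le1-\omega\le4q\omega\big(q(1+p)-1\big)\le\frac{4q}k\big(q(1+p)-1\big).$$
Thus $4q(q(1+p)-1)\ge k-1$ for every $k\ge1$. Letting $p$ decrease to $1/\alpha-1$ proves (4.6). The bound on $C(F)$ follows from Lemma 4.1, with $q=2C(F)-1$. □

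**Note 4.1** *Inequality* (4.6) *is exact for every $\alpha$ and every $k\ge2$. On the positive orthant of $\mathbb R^k$, with $c>0$, take $F=\prod_ix_i^{-\lambda}$, where $1+\lambda k=1/\alpha$. For $\lambda=0$ take $F=-\sum_i\log x_i$. The central path has order $\alpha$. Writing $h_i=x_i\xi_i$ and $S=\sum_i\xi_i$, condition* (4.1) *reads $\xi_iS\le q(|\xi|^2+\lambda S^2)$. We may assume $S=1$. If $\xi_i=1/k+y$, the least value of $|\xi|^2$ is $1/k+ky^2/(k-1)$. The condition becomes*
$$\frac1k+y\le q\Big(\frac1{\alpha k}+\frac{ky^2}{k-1}\Big)\quad\text{for all }y,$$
*which is equivalent to* (4.6).

### 4.4 The smallest local complexity value

Theorems 2.1 and 4.1 already show that $\Gamma(F)$ is at least a constant multiple of $\sqrt{\alpha k}$. To obtain the right constant, we bound $\kappa(X)^2\sigma-k$ from below by a divergence and take its average.

**Theorem 4.2** *Under assumption* (A) *we have $\Gamma(F)^2\ge\alpha k$.*

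*Proof.* We may assume that $\Gamma=\Gamma(F)$ is finite. By Lemma 4.1, (4.5) then holds with $q=2C(F)-1$. Fix $R\ge2$, use the coordinates of Lemma 4.2, and put $u_i=a_i/H_{ii}$. Taking $h=X_i$ in (4.5) gives
$$0<u_i\le2q, \tag{4.7}$$
a bound independent of $R$.

We have $\partial_iH_{ii}=-\nabla^3F(X)[X_i,X_i,X_i]-2H_{ii}$. Together with (4.2), this gives
$$\partial_iu_i=1+u_i+\frac{a_i\,\nabla^3F(X)[X_i,X_i,X_i]}{H_{ii}^2}\ \ge\ 1+u_i-2\kappa(X)\sqrt{a_iu_i}\ \ge\ 1-\kappa(X)^2a_i .$$
Summing over $i$, we get
$$k-\sum_i\partial_iu_i\le\kappa(X)^2\sigma. \tag{4.8}$$

On the other hand, $\sigma^2=\nabla F(X)[X]^2\le\nu(X)\|X\|_X^2$. With $\partial_t=\sum_i\partial_i$, (4.2) gives $\partial_t\sigma=\|X\|_X^2-\sigma$. Hence
$$\kappa(X)^2\sigma\le\Gamma^2\,\frac{\|X\|_X^2}\sigma=\Gamma^2\,(1+\partial_t\log\sigma). \tag{4.9}$$

We combine (4.8) and (4.9) at $z=t\mathbf 1+\zeta$, and average over $\zeta\in[-R,R]^k$ and $t\in[t_0,T]$. Integrating first in $\zeta_i$ and using (4.7), we see that the average of $\partial_iu_i$ is at most $q/R$. Integrating first in $t$ and using (4.3), we see that the average of $\partial_t\log\sigma$ is at most $1/\alpha-1+o(1)$ as $T\to\infty$. Therefore
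$$k\,(1-q/R)\le\Gamma^2/\alpha .$$
It remains to let $R\to\infty$. □

### 4.5 Linear and semidefinite optimization

**Corollary 4.1** *Consider either a linear problem with a unique solution on a $k$-dimensional polytope, or the minimization of a positive definite linear objective over the $k\times k$ positive semidefinite matrices. For $0<\alpha\le1$, let $\Gamma_\alpha$ be the infimum of $\Gamma(F)$ over the barriers whose central path has order $\alpha$. Then*
$$\alpha k\le\Gamma_\alpha^2\le\alpha k+\tfrac34(1-\alpha).$$
*In particular, every self-concordant barrier for either set satisfies $\sup_x\kappa(x)^2\nu(x)\ge k$.*

*Proof.* In both cases the solution is a sharp minimum and a corner of rank $k$. For matrices, take the diagonal matrix units as the $f_j$ and the diagonal entries as the $\ell_i$. The lower bound is thus Theorem 4.2.

Both sets have a $(1,k)$-self-concordant barrier $G$, namely that of [10] for the polytope and $-\log\det$ for matrices. The upper bound follows from Theorem 3.1 for $\alpha<1$, and by taking $F=G$ for $\alpha=1$. Finally, central paths of self-concordant barriers have order one. □

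The classical bound concerns $\sup_x\kappa(x)^2\cdot\sup_x\nu(x)$. Theorem 3.2 and Note 3.1 show that a bound on this product does not in general imply the same bound on $\Gamma^2$.

Our last result applies to every barrier, whether or not $\Gamma(F)$ is finite.

**Corollary 4.2** *Suppose that the problem has a sharp minimum at a corner of rank $k$. Let $F$ be any barrier, let $\theta$ be safe for $F$, and put $q=(1-\theta)/\theta$ and $\mu_j=(1-\theta)^j\mu_0$. If $g(\mu_j)=O(e^{-j/N})$ for some $N>0$, then*
$$N\ge\max\Big\{q,\ 1+\frac{k-1}{4q}\Big\}\ge\frac{1+\sqrt k}2 .$$

*Proof.* Since $g$ is nondecreasing, $g(\mu)=O(\mu^\alpha)$ with $1/\alpha=N\log(1+1/q)\le N/q$.

We claim that $\alpha\le1$. We have $\frac d{d\mu}F(x(\mu))=-g'(\mu)/\mu$. If $\alpha>1$, integration by parts shows that $F(x(\mu))$ stays bounded as $\mu\to0$. This is impossible, since $x(\mu)$ tends to a boundary point.

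Hence $N\ge q/\alpha\ge q$, while (4.6) gives $q/\alpha\ge1+(k-1)/(4q)$. The first bound increases with $q$ and the second does not. They agree at $q=(1+\sqrt k)/2$. □

## 5 Concluding remarks

The two self-concordancy conditions do two jobs: they allow Newton's method to follow the central path, and they make the path converge at order one. A single scale-free inequality can do the first job, provided it is two-sided. It cannot do the second.

On an $n$-dimensional polytope with a unique optimal vertex, the factor $(2+13\gamma)/\alpha$ of Theorem 2.2 is at least $13\max\{\gamma,n/\gamma\}$. Making $\gamma$ smaller than $\sqrt n$ therefore raises this lower bound. Corollary 4.2 shows that the same effect occurs for every fixed safe update, independently of our analysis. It says nothing about adaptive updates, damped steps, or updates tailored to one affine section.

We leave two questions open.

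⋄ Corollary 4.1 and Theorem 4.1 determine the least value of $C(F)$ at a given order only up to a constant factor. Does the logarithmic barrier minimize $C(F)$ among the barriers of order one on the orthant?

⋄ On the orthant and the semidefinite cone, the least local value at order one equals the least global value. Is this true for every pointed cone? The power cones, whose optimal logarithmically homogeneous barriers are now known [15], are a natural first test.

## References

[1] Y. Q. Bai, M. El Ghami, and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM Journal on Optimization **15** (2004), 101–128.

[2] P. Borwein and T. Erdélyi, *Polynomials and polynomial inequalities*, Springer, New York, 1995.

[3] S. Chewi, *The entropic barrier is $n$-self-concordant*, arXiv:2112.10947, 2021.

[4] M. G. Crandall, H. Ishii, and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bulletin of the American Mathematical Society **27** (1992), 1–67.

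[5] D. den Hertog, C. Roos, and T. Terlaky, *Inverse barrier methods for linear programming*, RAIRO Operations Research **28** (1994), 135–163.

[6] F. Glineur, *Self-concordant functions in structured convex optimization*, Image Technical Report 0007, Faculté Polytechnique de Mons, October 2000.

[7] O. Güler and L. Tunçel, *Characterization of the barrier parameter of homogeneous convex cones*, Mathematical Programming **81** (1998), 55–76.

[8] R. Hildebrand, *A lower bound on the barrier parameter of barriers for convex cones*, Mathematical Programming **142** (2013), 311–329.

[9] M. Iri and H. Imai, *A multiplicative barrier function method for linear programming*, Algorithmica **1** (1986), 455–482.

[10] Y. T. Lee and M.-C. Yue, *Universal barrier is $n$-self-concordant*, Mathematics of Operations Research **46** (2021), 1129–1148.

[11] Yu. Nesterov, *Set-limited functions and polynomial-time interior-point methods*, CORE Discussion Paper 2022/15, 2022.

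[12] Yu. Nesterov and A. Nemirovski, *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia, 1994.

[13] J. Peng, C. Roos, and T. Terlaky, *Self-regular functions and new search directions for linear and semidefinite optimization*, Mathematical Programming **93** (2002), 129–171.

[14] V. Pirau and R. Hildebrand, *Improving the lower bound on the barrier parameter*, arXiv:2612.13010, 2026.

[15] R.-J. Zhang, W. Fu, and Y.-H. Dai, *The optimal barrier parameter of the three-dimensional power cone*, arXiv:2611.06404, 2026.
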